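# Sharp Measurement Conditions for Variance-Component Based Sparse Model Selection, With and Without Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu and Dogandžić showed that their generalized maximum likelihood (GML) rule for variance-component models selects the support of the sparsest solution to an underdetermined linear system. For a solution with $k$ nonzero elements, their theorem needs $N\ge 2k+3$ noiseless measurements, the unique representation property, and nonsingular Fisher information in every model. We prove that $N\ge k+3$ suffices for every full-rank sensing matrix without zero columns, provided that the sparsest solution is unique and the rule is maximized over the models on which it is defined. The bound $k+3$ cannot be lowered. Under the same conditions, the rule is consistent as the variance of additive Gaussian noise tends to zero.

We then consider uniformly random $N\times m$ matrices with orthonormal rows, with $N$ and $m/N$ large, $N>2k+2$, and signals of bounded dynamic range. Here we rescale the data in a prescribed way and search the models with fewer than $N/2-1$ indices. With high probability, the rule fails if one plus the signal-to-noise ratio (SNR) is below a constant multiple of $(m/N)^{2k/(N-k-2)}$. It succeeds above another constant multiple, provided that $\mathrm{SNR}\gg N\ln m$. Consequently, for comparable signal magnitudes and $k\ln^2m\ll\mathrm{SNR}\le(m/k)^2$, it asymptotically attains the information-theoretic number of measurements for these matrices, including the leading constant, without knowing $k$ or the noise variance.

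## I. Introduction

Sparse reconstruction seeks a signal of length $m$ with few nonzero elements from a vector $\boldsymbol y$ of $N<m$ linear measurements. Its idealized form is

$$(\mathrm P_0):\qquad \min_{\boldsymbol v}\|\boldsymbol v\|_{\ell_0}\quad\text{subject to }\boldsymbol y=H\boldsymbol v \tag{1.1}$$

where $H$ is the $N\times m$ sensing matrix. Qiu and Dogandžić [1] approach this problem through model selection. Each model gives individual prior variances to a chosen set of signal elements and one shared variance to the others. Their generalized maximum likelihood (GML) rule scores a model by its maximized marginal likelihood, penalized by the determinant of its Fisher information matrix (FIM).

Let $k$ be the number of nonzero elements of the $(\mathrm P_0)$ solution. Theorem 1 of [1] shows that the GML rule selects its support under three conditions: every $N$ columns of $H$ are independent (the unique representation property, URP), the FIM is always nonsingular, and $N>2k+2$. The second condition cannot hold when $m>N(N+1)/2$, see Section II-A. The third fails almost surely under Gaussian noise, because the $(\mathrm P_0)$ solution then has $N$ nonzero elements. Related guarantees fall into three groups.

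*Noiseless equivalence results* include that of Wipf and Rao [2] for sparse Bayesian learning, which has a fixed parameterization and does not compare models; see [3] for a recent large-system analysis with noise. The sparsity selection criterion in [4] is equivalent to $(\mathrm P_0)$ under URP and $N\ge\max\{2k,k+3\}$.

*Consistency at high signal-to-noise ratio (SNR)* is known for the criteria of Owrang and Jansson [5] and Gohain and Jansson [6], which refine the extended Bayesian information criterion [7]; see also [8] for residual-ratio methods. The criteria in [5], [6] are explicit functions of least-squares fits. Their guarantees cover models up to a size $K\ge k$ and assume that every $2K$ columns are independent, which forces $N\ge2k$.

*Information-theoretic analyses* [9]–[11] give measurement counts for exact support recovery with known $k$ that are optimal up to constant factors in many regimes. Reeves and Gastpar [12] show how unknown amplitudes strengthen the lower bounds. Ndaoud and Tsybakov [13] adapt to unknown sparsity and noise level in polynomial time, using at least of the order of $k\ln(m/k)$ measurements.

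We make three contributions.

**First**, we replace the three conditions of [1] by uniqueness of the $(\mathrm P_0)$ solution and $N\ge k+3$, and show that this number cannot be reduced. Models with singular FIM, on which the rule is undefined, are left out of the comparison.

**Second**, we prove that the GML rule is high-SNR consistent under the same two conditions, with no bound on the model size. Unlike the guarantees in [5], [6], this covers $k+3\le N<2k$ and matrices with small dependent sets of columns.

**Finally**, for random sensing matrices with orthonormal rows and signals of bounded dynamic range, we prove nonasymptotic success and failure bounds for the rule with rescaled data and model sizes below $N/2-1$. Over a range of SNRs, no method can improve the leading constant of the resulting measurement count.

Section II reviews the model and the rule. Sections III and IV treat arbitrary and random sensing matrices, respectively, and Section V concludes. The proofs are in the appendices.

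### A. Notation

- $\boldsymbol h_i$ is the $i$th column of $H$; $H_A$ and $\boldsymbol s_A$ are restrictions to an index set $A$ of size $|A|$.
- $\|\cdot\|$ is the Euclidean or spectral norm, and $\odot$ is the elementwise matrix product.
- $f\lesssim g$ means $f\le cg$ for a constant $c$, and $f\asymp g$ means $f\lesssim g\lesssim f$. For symmetric matrices, these refer to the positive semidefinite order.
- Empty products and determinants equal one.

## II. The Variance-Component Model and the GML Rule

Throughout, $H$ has rank $N<m$ and no zero column. A *model* is a possibly empty set $A\subseteq\{1,\dots,m\}$, with complement $B$. Following [1], the signal has a zero-mean Gaussian prior with diagonal covariance matrix $D$, whose entries are $\delta_i^2$ for $i\in A$ and $\gamma^2$ for $i\in B$. The noise covariance is $\sigma^2C$, with $C$ known and positive definite. Let $\boldsymbol\theta$ collect $A$ and these nonnegative variance components. Then $\boldsymbol y$ has covariance matrix $\Sigma=HDH^T+\sigma^2C$ and, with $P=\Sigma^{-1}$,

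$$\ln p(\boldsymbol y\,|\,\boldsymbol\theta)=-\tfrac N2\ln(2\pi)-\tfrac12\ln\det\Sigma-\tfrac12\boldsymbol y^TP\boldsymbol y. \tag{2.1}$$

Put $X_i=\boldsymbol h_i\boldsymbol h_i^T$ for $i\in A$ and $X_0=H_BH_B^T$, omitting $X_0$ if $B$ is empty. The FIM of the signal variance components and the penalized likelihood are

$$[\mathcal I(\boldsymbol\theta)]_{i,j}=\tfrac12\operatorname{tr}(PX_iPX_j),\qquad \mathrm{GL}(\boldsymbol\theta)=\ln p(\boldsymbol y\,|\,\boldsymbol\theta)-\tfrac12\ln\det\mathcal I(\boldsymbol\theta). \tag{2.2}$$

The score $\mathrm{GML}(A)$ is $\mathrm{GL}(\boldsymbol\theta)$ evaluated at a maximum likelihood (ML) estimate of the variance components of model $A$. The corresponding empirical Bayesian signal estimate is $\widehat{\boldsymbol s}=DH^TP\boldsymbol y$. ML estimates need not be unique, and our results hold for every choice of them.

### A. Regular Models

The matrix $2\mathcal I$ is the Gram matrix of the matrices $P^{1/2}X_iP^{1/2}$. It is therefore nonsingular exactly when the $X_i$ are linearly independent, whatever the variance components. We call such models *regular* and maximize the GML score over them. Under the FIM condition of [1], every model is regular. That condition fails for $m>N(N+1)/2$, because the largest models then have more matrices $X_i$ than the dimension of the space of symmetric matrices.

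### B. Noiseless Measurements and Scaling

For noiseless measurements the likelihood can be unbounded, and [1] compares models as $\sigma^2\searrow0$. We write $\mathrm{GML}_\epsilon(A)$ for the score obtained when the likelihood is maximized subject to $\sigma^2\ge\epsilon$, and let $\epsilon\searrow0$. Under Gaussian noise, no such floor is needed.

Multiplying $\boldsymbol y$ by $\psi>0$, and any floor by $\psi^2$, multiplies the ML variance components by $\psi^2$. For nonempty $B$, the score therefore changes by

$$(2|A|+2-N)\ln\psi. \tag{2.3}$$

## III. Equivalence to the $(\mathrm P_0)$ Problem and Consistency in Noise

Let $\boldsymbol s$ be a signal with support $S$ of size $k\ge1$, and let $\boldsymbol y_0=H\boldsymbol s$.

**Theorem 1:** Assume that

1. $\boldsymbol s$ is the unique solution of $(\mathrm P_0)$ for the measurements $\boldsymbol y_0$,
2. the number of measurements satisfies $N\ge k+3$.

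Then the following hold.

**(a)** For every $L>0$ there is an $\epsilon_0>0$ such that, if $0<\epsilon<\epsilon_0$ and $\|\boldsymbol y-\boldsymbol y_0\|^2\le L\epsilon$, then $S$ is the unique maximizer of $\mathrm{GML}_\epsilon$ over all regular models, and $\|\widehat{\boldsymbol s}-\boldsymbol s\|=O(\sqrt\epsilon)$. This includes $\boldsymbol y=\boldsymbol y_0$.

**(b)** If $\boldsymbol y\sim\mathcal N(\boldsymbol y_0,\sigma_0^2C)$, then ML estimates without a floor exist almost surely. As $\sigma_0\searrow0$, the probability that $S$ is the unique maximizer of $\mathrm{GML}$ over all regular models tends to one, and $\|\widehat{\boldsymbol s}-\boldsymbol s\|/\sigma_0$ is bounded in probability.

Conversely, suppose that condition 1 holds and $N\le k+2$. Then, for every sufficiently small $\psi>0$, the noiseless measurements $\psi\boldsymbol y_0$ give $\mathrm{GML}_\epsilon(\emptyset)>\mathrm{GML}_\epsilon(S)$ for all sufficiently small $\epsilon$.

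*Proof:* See Appendix A. □

The conditions of [1] imply conditions 1 and 2. Under URP and $k<N$, condition 1 holds for almost every choice of the nonzero signal values, because any other $k$ columns span a space that meets the range of $H_S$ in a proper subspace. For these signals, Theorem 1 lowers the measurement count from $2k+3$ to $k+3$. The proof also covers the comparison used in [1], in which the signal variance components are held fixed as $\sigma^2\searrow0$.

## IV. The Noise Threshold in Large-Scale Problems

The noise level tolerated in Theorem 1 depends on $H$ and $\boldsymbol s$. We now quantify it for the random sensing matrices used in [1, Sec. V-A].

By (2.3), the scale of the data acts as a penalty per index, so it must be specified. The *normalized GML rule* is:

$$\text{rescale }\boldsymbol y\text{ so that }\frac{\|\boldsymbol y\|^2}{N}=\Big(\frac Nm\Big)^2,\ \text{ and maximize }\mathrm{GML}(A)\text{ subject to }2|A|+2<N. \tag{4.1}$$

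The candidates are exactly the sets small enough to be covered by the theorem of [1]. The rule uses neither $k$ nor the noise variance. The simulations in [1] normalize $\|\boldsymbol y\|^2/N$ to one. Our choice adds a penalty of $2\ln(m/N)$ per index, in the spirit of [7]. Normalizing by the measurement energy is also how [6] removes the scale dependence of [5].

**Theorem 2:** For every $\nu\ge1$ there is a constant $c_0$, depending only on $\nu$, with the following property. Assume that

1. $H$ is uniformly distributed on the matrices with $HH^T=I_N$, and $m\ge c_0N$,
2. $C=I_N$ and $\boldsymbol y=H\boldsymbol s+\boldsymbol e$, where $\boldsymbol e\sim\mathcal N(\boldsymbol0,\sigma_0^2I_N)$ is independent of $H$ and $\sigma_0>0$,
3. $\boldsymbol s$ is fixed, $k\ge1$, $N>2k+2$, and $\|\boldsymbol s\|^2\le\nu k\min_{i\in S}s_i^2$.

Define $\mathrm{SNR}=\|\boldsymbol s\|^2/(m\sigma_0^2)=\mathrm E\|H\boldsymbol s\|^2/\mathrm E\|\boldsymbol e\|^2$.

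**(a)** If $\mathrm{SNR}\ge c_0\,(m/N)^{2k/(N-k-2)}$, then $S$ is the unique maximizer in (4.1), except with probability at most

$$c_0\Big[e^{-N}+\frac{N\ln(m+\mathrm{SNR})}{\mathrm{SNR}}\Big]. \tag{4.2}$$

**(b)** If $1+\mathrm{SNR}\le c_0^{-1}(m/N)^{2k/(N-k-2)}$, then $S$ is a maximizer in (4.1) with probability at most $c_0e^{-N}$.

*Proof:* See Appendix B. □

For large $N$, this locates the critical SNR within a constant factor whenever $(m/N)^{2k/(N-k-2)}\gg N\ln m$. A constant factor in the SNR does not affect the leading term of the measurement count, which gives the following optimality result.

**Corollary 1:** Let $H$ and the noise be distributed as in Theorem 2. Consider the class of signals with $k$ nonzero elements, all with magnitudes in $[\beta,2\beta]$. Put

$$\varrho=\frac{k\beta^2}{m\sigma_0^2},\qquad n_\star=\frac{2k\ln(m/k)}{\ln\varrho}.$$

Fix $\alpha\in(0,1)$, and let $m\to\infty$ with $n_\star\to\infty$, $\varrho/(k\ln^2m)\to\infty$, and $\varrho\le(m/k)^2$.

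**(a)** If $N=k+\lceil(1+\alpha)n_\star\rceil$, the support error probability of (4.1) tends to zero uniformly over the class.

**(b)** If $N\le k+(1-\alpha)n_\star$, every support estimator has worst-case error probability at least $\alpha-o(1)$ over the class, even if it knows $k$, $\beta$, and $\sigma_0$.

*Proof:* See Appendix C. □

Part (b) follows the Fano and entropy arguments of [10], [12]. The new statement is that the GML rule meets this bound.

## V. Concluding Remarks

The GML rule identifies a unique sparsest solution from $k+3$ measurements, without URP and in the presence of vanishing noise. Under the assumptions of Corollary 1, its normalized version needs asymptotically no more measurements than any other method.

Like the theorem of [1], these results concern the global maximizer of the score. They do not show that the ExCoV iteration of [1] reaches it. Extending Theorem 2 to $k+3\le N\le2k+2$, to lower SNR, and to approximately sparse signals remains open.

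## Appendix A: Proof of Theorem 1

Replacing $(\boldsymbol y,H)$ by $(C^{-1/2}\boldsymbol y,C^{-1/2}H)$ shifts all scores by the same constant, so we take $C=I_N$. Here $\boldsymbol y$ is bounded and $\epsilon\le1$. Constants may depend on $H$, $\boldsymbol s$, and the constants in the stated hypotheses, but not otherwise on $\boldsymbol y$, $\epsilon$, or $\boldsymbol\theta$. There are finitely many models and finitely many bases of columns, so constants are uniform over both.

Give column $i$ the weight $w_i=[D]_{i,i}+\sigma^2$. Scan the columns in nonincreasing order of weight, keeping each one that is independent of those already kept. This yields a basis $Q=[\boldsymbol q_1,\dots,\boldsymbol q_N]$ with weights $u_1\ge\dots\ge u_N$. We have $u_1=\max_iw_i$, and every column outside the span of $\boldsymbol q_1,\dots,\boldsymbol q_j$ has weight at most $u_{j+1}$. Ordering columns by weight is familiar from layered least squares [14].

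**Lemma 1:** $\Sigma\asymp Q\operatorname{diag}\{u_j\}Q^T$. Hence, with $\boldsymbol x=Q^{-1}\boldsymbol y$,

$$\ln\det\Sigma=\sum_{j=1}^N\ln u_j+O(1),\qquad \boldsymbol y^TP\boldsymbol y\asymp\sum_{j=1}^N x_j^2/u_j. \tag{A.1}$$

*Proof:* Since $HH^T\asymp I_N$, we have $\Sigma\asymp\sum_iw_i\boldsymbol h_i\boldsymbol h_i^T$. Dropping terms gives the lower bound. Each $\boldsymbol h_i$ is a combination, with bounded coefficients, of basis columns of weight at least $w_i$. The Cauchy–Schwarz inequality then gives $w_i\boldsymbol h_i\boldsymbol h_i^T\lesssim\sum_ju_j\boldsymbol q_j\boldsymbol q_j^T$. □

**Lemma 2:** ML estimates exist if the floor is positive, or if $\boldsymbol y$ has no zero coordinate in any basis of columns. Every ML estimate satisfies $\boldsymbol y^TP\boldsymbol y\le N$ and $u_1\lesssim1$.

*Proof:* In either case, (A.1) confines all $u_j$ to a compact subset of $(0,\infty)$ on each superlevel set of (2.1). This gives existence. Multiplying all variance components by a factor greater than one is feasible, and differentiating in this factor gives $\boldsymbol y^TP\boldsymbol y\le N$.

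Now truncate each variance component at one. This is feasible, and the resulting covariance $\Sigma'$ has weights between $\min\{w_i,1\}$ and $2\min\{w_i,1\}$. The proof of Lemma 1 gives $\Sigma'\asymp Q\operatorname{diag}\{\min(u_j,1)\}Q^T$. By optimality,

$$\ln u_1-O(1)\le\ln\det\Sigma-\ln\det\Sigma'\le\boldsymbol y^T\Sigma'^{-1}\boldsymbol y\lesssim\boldsymbol y^TP\boldsymbol y+\|\boldsymbol x\|^2\lesssim1.\qquad\square$$

The next lemma bounds the penalty term without URP.

**Lemma 3:** Let $A$ be regular and $u_1\lesssim1$. Then $\det\mathcal I\gtrsim u_N^{-2}$. If $j\le N-2$ and some $\boldsymbol h_i$ with $i\in A$ lies outside the span of $\boldsymbol q_1,\dots,\boldsymbol q_j$, then also $\det\mathcal I\gtrsim u_{j+1}^{-4}$.

*Proof:* For $X=\sum_i\alpha_iX_i$, we have $\boldsymbol\alpha^T\mathcal I\boldsymbol\alpha=\frac12\operatorname{tr}(PXPX)$, which is monotone in the positive semidefinite matrix $P$. Since $P\gtrsim I_N$ and $A$ is regular, all eigenvalues of $\mathcal I$ are $\gtrsim1$. The choice $X=\sum_iX_i=HH^T$ shows that one eigenvalue is $\gtrsim\|P\|^2\asymp u_N^{-2}$.

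For the second claim, let the columns of $U$ form an orthonormal basis of the orthogonal complement of $\boldsymbol q_1,\dots,\boldsymbol q_j$. Lemma 1 gives $P\gtrsim UU^T/u_{j+1}$, so

$$\operatorname{tr}(PXPX)\gtrsim u_{j+1}^{-2}\operatorname{tr}[(U^TXU)^2].$$

The matrices $U^T\boldsymbol h_i\boldsymbol h_i^TU$ and $U^THH^TU$ have ranks $1$ and $N-j\ge2$, and are thus linearly independent. By the minimax principle, two eigenvalues of $\mathcal I$ are $\gtrsim u_{j+1}^{-2}$. □

**Lemma 4:** Assume condition 1, $\|\boldsymbol y-\boldsymbol y_0\|^2\lesssim\epsilon$, and $\epsilon\lesssim u_N\le u_1\lesssim1$. Suppose that, for an integer $r$ with $k<r\le N$,

$$\sum_{j=1}^r\ln(1/u_j)-\boldsymbol y^TP\boldsymbol y\ge(r-k)\ln(1/\epsilon)-O(1). \tag{A.2}$$

Then, for small $\epsilon$, the vectors $\boldsymbol q_1,\dots,\boldsymbol q_k$ are the columns of $H_S$, $u_k\gtrsim1$, and $u_{k+1}\lesssim\epsilon$.

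*Proof:* Let $p$ be the position of the last nonzero coordinate of $Q^{-1}\boldsymbol y_0$. Condition 1 gives $p\ge k$. For small $\epsilon$ we have $|x_p|\gtrsim1$, so $\boldsymbol y^TP\boldsymbol y\ge2c/u_p$ for some $c>0$. Moreover,

$$\sum_{j\le k}\ln(1/u_j)\le k\ln(1/u_p)\le c/u_p+O(1).$$

Thus (A.2) implies

$$c/u_p+\sum_{j=k+1}^r\ln(u_j/\epsilon)\le O(1).$$

Every term on the left is bounded below, so $u_p\gtrsim1$ and $u_{k+1}\lesssim\epsilon$. For small $\epsilon$ this forces $p=k$. Hence $\boldsymbol y_0$ is a combination of $\boldsymbol q_1,\dots,\boldsymbol q_k$, and uniqueness identifies these columns. □

*Proof of Theorem 1:* Put $n=N-k$. By condition 1, the columns of $H_S$ are independent. No other column lies in their span, since exchanging it for a suitable column of $H_S$ would give a second solution with at most $k$ nonzero elements. In particular, $n\ge1$. Restricting a linear relation among the $X_i$ to the orthogonal complement of this span eliminates $X_0$, so $S$ is regular.

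In part (a), $u_N\ge\epsilon$ by definition. In part (b), put $\epsilon=\sigma_0^2$. Each coordinate of $\boldsymbol y$ in each basis of columns is Gaussian with variance $\asymp\epsilon$, so ML estimates exist almost surely. For any $\alpha>0$ there is an $L$, independent of $\epsilon$, such that with probability at least $1-\alpha$ we have $\|\boldsymbol y-\boldsymbol y_0\|^2\le L\epsilon$ and all these coordinates have squares at least $\epsilon/L$. On this event, (A.1) and $\boldsymbol y^TP\boldsymbol y\le N$ give $u_N\gtrsim\epsilon$. Since $\alpha$ is arbitrary, we may assume in both parts that every ML estimate of every model satisfies

$$\|\boldsymbol y-\boldsymbol y_0\|^2\lesssim\epsilon,\qquad\epsilon\lesssim u_N\le u_1\lesssim1. \tag{A.3}$$

*The model $S$.* The choice $\delta_i^2=1$, $\gamma^2=0$, $\sigma^2=\epsilon$ gives $2\ln p\ge n\ln(1/\epsilon)-O(1)$. Every ML estimate therefore satisfies (A.2) with $r=N$. By Lemma 4, $w_i\asymp1$ on $S$ and $u_{k+1},\dots,u_N\asymp\epsilon$, so $2\ln p=n\ln(1/\epsilon)+O(1)$.

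The diagonal entries of $\mathcal I$ are $\lesssim w_i^{-2}\lesssim1$ for $i\in S$, and $\lesssim\epsilon^{-2}$ for $\gamma^2$. Hadamard's inequality and Lemma 3 give $\det\mathcal I\asymp\epsilon^{-2}$. Without using condition 2, we have shown that the score of $S$ is

$$\tfrac12(n-2)\ln(1/\epsilon)+O(1). \tag{A.4}$$

*Competing models.* Assume condition 2. Let $\boldsymbol\theta$ have a regular model $A$, satisfy (A.3), and have $2\,\mathrm{GL}(\boldsymbol\theta)\ge(n-2)\ln(1/\epsilon)-O(1)$. We show that $A=S$ for small $\epsilon$.

Lemma 3 gives $\det\mathcal I\gtrsim1/(u_{N-1}u_N)$. Hence (A.2) holds with $r=N-2>k$. By Lemma 4, $w_i\gtrsim1$ on $S$ and $w_i\lesssim\epsilon$ off $S$.

If $A$ contained an index outside $S$, Lemma 3 with $j=k$ would give $2\,\mathrm{GL}(\boldsymbol\theta)\le(n-4)\ln(1/\epsilon)+O(1)$, a contradiction. Thus $B$ contains the nonempty complement of $S$. All indices of $B$ have the same weight, so $B$ contains no index of $S$. Hence $A=S$.

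This proves unique maximization. The argument did not require $\boldsymbol\theta$ to be an ML estimate. For $\boldsymbol y=\boldsymbol y_0$, fixed signal variance components, and $\sigma^2=\epsilon$, it shows that every regular $A\ne S$ falls below (A.4) by an amount tending to infinity.

*The signal estimate.* We have $\boldsymbol y-H\widehat{\boldsymbol s}=\sigma^2P\boldsymbol y$ and

$$\|D^{1/2}H^TP\boldsymbol y\|^2+\sigma^2\|P\boldsymbol y\|^2=\boldsymbol y^TP\boldsymbol y\le N.$$

For $A=S$, this yields $\|\widehat{\boldsymbol s}_B\|^2\le N\gamma^2\lesssim\epsilon$ and $\|\boldsymbol y-H\widehat{\boldsymbol s}\|^2\le N\sigma^2\lesssim\epsilon$. Since $H_S$ has full column rank, $\|\widehat{\boldsymbol s}-\boldsymbol s\|^2\lesssim\epsilon$.

*The converse.* Let $n\le2$ and $\boldsymbol y=\boldsymbol y_0$. Then (A.4) is bounded above. In the empty model all weights are equal, and Lemmas 1 and 2 show that they are $\asymp1$. Thus $\mathrm{GML}_\epsilon(\emptyset)=O(1)$. By (2.3), the measurements $\psi\boldsymbol y_0$ give

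$$\mathrm{GML}_{\psi^2\epsilon}(S)-\mathrm{GML}_{\psi^2\epsilon}(\emptyset)\le O(1)+2k\ln\psi,$$

which is negative for small $\psi$. □

## Appendix B: Proof of Theorem 2

Here $c\ge1$ and all implied constants depend only on $\nu$ and may change from line to line. They do not depend on $c_0$, which is chosen last. Put

$$\eta=m/N,\qquad n=N-k,\qquad\beta=\min_{i\in S}|s_i|,\qquad\mu=\beta^2/(m\sigma_0^2).$$

For a candidate $A$ of size $a$, define $J=S\setminus A$, $\ell=|J|$, $t=|A\setminus S|$, and

$$G=H_A^TH_A,\qquad g=\lambda_{\min}(G),\qquad\boldsymbol x=G^{-1}H_A^T\boldsymbol y,\qquad R=\|\boldsymbol y-H_A\boldsymbol x\|^2,$$

where $\boldsymbol y$ is *not* rescaled. For $A=S$ we write $G_S$, $\boldsymbol x^S$, and $R_S$. Almost surely, $G$ is invertible, $R>0$, all $x_i$ are nonzero, and ML estimates exist by Lemma 2. The size constraint and $N\ge5$ give

$$N-a-2\ge\max\{a,\,2N/5\}. \tag{B.1}$$

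Without a floor, scaling all variance components shows that $\boldsymbol y^TP\boldsymbol y=N$ at an ML estimate. By (2.3), the rule (4.1) therefore minimizes

$$F(A)=\lambda^a\det\Sigma\,\det(2\mathcal I),\qquad\lambda=\frac{\eta^4\|\boldsymbol y\|^4}{2N^2}, \tag{B.2}$$

with $\Sigma$ and $\mathcal I$ evaluated at the ML estimate for the unscaled data.

Since $HH^T=I_N$, the covariances of model $A$ are the positive definite matrices $H_A\Delta H_A^T+\tau(I_N-H_AH_A^T)$, where $\Delta=\operatorname{diag}\{\Delta_i\}$ is nonnegative and $\tau>0$. Indeed, $\Delta_i=\delta_i^2+\sigma^2$ and $\tau=\gamma^2+\sigma^2$. Define

$$M=G^{-1}-I_a,\quad V=\Delta+\tau M,\quad W=V^{-1},\quad\boldsymbol z=W\boldsymbol x,\quad q=\boldsymbol x^TW\boldsymbol x.$$

The matrix $M$ is positive semidefinite, with $\|M\|\le1/g$. If $\Pi^\perp$ projects onto the orthogonal complement of the range of $H_A$, then $\Sigma=H_AVH_A^T+\tau\Pi^\perp$. Consequently,

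$$\det\Sigma=\tau^{N-a}\det G\det V,\qquad H_A^TPH_A=W,\qquad\boldsymbol y^TP\boldsymbol y=R/\tau+q. \tag{B.3}$$

The first lemma controls $F(A)$ without solving for the ML estimate.

**Lemma 5:** Every ML estimate has the following properties.

**(a)** $(N-a)\tau^{-2}(\det W)^2\le\det(2\mathcal I)\le\operatorname{tr}(P^2)\prod_iW_{ii}^2$.

**(b)** If $q\ge q_0\ge0$ and $\tau_0=R/(N-q_0)$, then

$$F(A)\ge(N-a)\,e^{q_0-a}\,\frac{\lambda^a\tau_0^{N-a-2}\det G}{\prod_{i\in A}(x_i^2+\tau_0/g)}. \tag{B.4}$$

**(c)** If $\tau q/g\le x_i^2/4$, then $z_i^2=W_{ii}\le1/\Delta_i$ and $\Delta_i\ge(x_i-\tau[M\boldsymbol z]_i)^2\ge x_i^2/4$.

**(d)** If $S\subseteq A$ and $kR/(ng)\le x_i^2/4$ for all $i\in S$, then $q\ge k-1$.

*Proof:* (a) Replacing $X_0$ by $\sum_iX_i=I_N$ preserves the Gram determinant. Thus $\det(2\mathcal I)$ equals $\det(W\odot W)$ times the squared Frobenius distance from $P$ to the span of the matrices $P^{1/2}X_iP^{1/2}$, $i\in A$. These matrices vanish on the range of $\Pi^\perp$, where $P$ acts as $1/\tau$. The squared distance therefore lies between $(N-a)/\tau^2$ and $\operatorname{tr}(P^2)$. Now use the Oppenheim and Hadamard inequalities [15]:

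$$(\det W)^2\le\det W\prod_iW_{ii}\le\det(W\odot W)\le\prod_iW_{ii}^2.$$

(b) Compare the ML estimate with the point having the same $\tau$ and $\Delta=\operatorname{diag}\{x_i^2\}$, at which $\boldsymbol x^TV^{-1}\boldsymbol x\le a$. Hadamard's inequality gives $\det V\le e^{a-q}\prod_i(x_i^2+\tau/g)$. Together with (a) and (B.3), this proves (B.4) with $\tau$ in place of $\tau_0$. That bound increases with $\tau$ by (B.1), and $\tau=R/(N-q)\ge\tau_0$.

(c) We have

$$x_i=\Delta_iz_i+\tau[M\boldsymbol z]_i,\qquad q=\sum_i\Delta_iz_i^2+\tau\boldsymbol z^TM\boldsymbol z. \tag{B.5}$$

By Cauchy–Schwarz, $(\tau[M\boldsymbol z]_i)^2\le\tau q/g\le x_i^2/4$. Hence $|\Delta_iz_i|\ge|x_i|/2$ and $\Delta_i>0$. Stationarity in $\Delta_i$ gives $z_i^2=W_{ii}$. Since $V-\Delta$ is positive semidefinite, $\Delta_iW_{ii}\le1$. Therefore $\Delta_i\ge(\Delta_iz_i)^2$.

(d) We may assume $q\le k$. Then $\tau\le R/n$, so (c) applies to every $i\in S$ and gives

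$$\Delta_iz_i^2=\Delta_iW_{ii}\ge\frac{\Delta_i}{V_{ii}}\ge1-\frac{\tau}{g\Delta_i}\ge1-\frac1k.$$

Sum over $S$ in (B.5). □

We next bound the effect of small residuals and ill-conditioned submatrices. Define

$$b_J=\frac{m\sigma_0^2+\|\boldsymbol s_J\|^2}{N},\qquad b_0=b_\emptyset=\frac{\beta^2}{N\mu},\qquad b=b_S=b_0(1+\mathrm{SNR}),$$

$$\kappa=\max\Big\{1,\frac1{\eta g}\Big\},\qquad r=\frac{\eta R}{Nb_J},\qquad Y_A=\Big[\frac{\kappa^{N-a-1}}{r^{N-a-2}\det(\eta G)}\Big]^{1/2},$$

with $\kappa=1$ for the empty model.

**Lemma 6:** $\mathrm E\,Y_A\le c^N$ for every candidate $A$.

*Proof:* Put $d=N-a$. Condition on $H_A$, and let the columns of $U$ form an orthonormal basis of the range of $\Pi^\perp$. The matrix $U^TH_B$ has orthonormal rows and a law invariant under right rotations. Hence $U^TH_J\boldsymbol s_J$ is distributed as $\|\boldsymbol s_J\|$ times the first $d$ coordinates of a uniform unit vector in $\mathbb R^{m-a}$. For $J\ne\emptyset$, its density is at most $[m/(2\pi\|\boldsymbol s_J\|^2)]^{d/2}$. The independent vector $U^T\boldsymbol e$ has density at most $(2\pi\sigma_0^2)^{-d/2}$.

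The density of their sum $U^T\boldsymbol y$ is thus at most $(\pi b_J/\eta)^{-d/2}$. Since $R=\|U^T\boldsymbol y\|^2$,

$$\mathrm E[r^{-(d-2)/2}\,|\,H_A]\le1+(N/\pi)^{d/2}\int_{\|\boldsymbol v\|\le1}\|\boldsymbol v\|^{2-d}\,d\boldsymbol v=1+\frac{N^{d/2}}{\Gamma(d/2)}\le c^N.$$

It remains to bound $\mathrm E[\kappa^{(d-1)/2}\det(\eta G)^{-1/2}]$ for $a\ge1$. Write $H=(ZZ^T)^{-1/2}Z$, with $Z$ a standard Gaussian matrix. Then $H$ is independent of $ZZ^T$. The event $\|Z\|^2\le4m$ has probability at least $1/2$, and on it $\eta G\succeq\Psi/(4N)$, where $\Psi=Z_A^TZ_A$. It therefore suffices to prove

$$\mathrm E\big[\max\{1,N/\lambda_{\min}(\Psi)\}^{(d-1)/2}\det(\Psi/N)^{-1/2}\big]\le c^N. \tag{B.6}$$

We use standard properties of Wishart matrices [16]. The determinant of $\Psi$ is a product of independent variables $\chi^2_N,\dots,\chi^2_{d+1}$, so $\mathrm E\det(\Psi/N)^{-1/2}\le c^N$. Weighting the law of $\Psi$ by $(\det\Psi)^{-1/2}$ and normalizing gives a Wishart matrix $\Psi'$ with $N-1$ degrees of freedom.

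For an independent standard Gaussian $\boldsymbol\xi\in\mathbb R^a$, the variable $\boldsymbol\xi^T\Psi'^{-1}\boldsymbol\xi$ is distributed as $\|\boldsymbol\xi\|^2/\chi_d^2$, with independent numerator and denominator. Keeping only the component of $\boldsymbol\xi$ along the lowest eigenvector of $\Psi'$ gives

$$\mathrm E\,\lambda_{\min}(\Psi')^{-(d-1)/2}\le\frac{\mathrm E\|\boldsymbol\xi\|^{d-1}}{\mathrm E|\xi_1|^{d-1}}\cdot\frac{2^{-(d-1)/2}\,\Gamma(1/2)}{\Gamma(d/2)}\le c^NN^{-(d-1)/2},$$

because $d\asymp N$. This proves (B.6). □

The singular values of a $p\times p'$ standard Gaussian matrix with $p\ge p'$ lie within $\sqrt{p'}+v$ of $\sqrt p$, except with probability at most $2e^{-v^2/2}$ [17]. This fact and Lemma 6 show that the event

$$\mathcal E=\{\|\boldsymbol e\|^2\le cN\sigma_0^2,\quad\|H_S\|^2\le c/\eta,\quad Y_\emptyset\le c^N,\quad Y_S\le c^N\}$$

has probability at least $1-ce^{-N}$. On $\mathcal E$, we have $\|H_J\boldsymbol s_J+\boldsymbol e\|^2\lesssim Nb_J/\eta$ for all $J\subseteq S$. Every candidate therefore satisfies

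$$r\lesssim1,\qquad\|\boldsymbol x-\boldsymbol s_A\|^2+R/g\lesssim N\kappa b_J, \tag{B.7}$$

where the second bound concerns nonempty $A$. The bounds on $Y_S$ and $Y_\emptyset$, with (B.1), then give

$$\eta G_S\asymp I_k,\qquad R_S\asymp Nb_0/\eta,\qquad\|\boldsymbol y\|^2\asymp Nb/\eta,\qquad\lambda\asymp\eta^2b^2. \tag{B.8}$$

To compare $S$ with its small supersets, we need a bound on $F(S)$ that loses only a constant factor.

**Lemma 7:** If $\mu$ and $\eta$ exceed a sufficiently large constant, then on $\mathcal E$

$$F(S)\lesssim\frac{n\lambda^k(R_S/n)^{n-2}\det G_S}{\prod_{i\in S}(x_i^S)^2}\le c^N\,\frac{\eta^{2-N}(\eta b)^{2k}b_0^{n-2}}{\prod_{i\in S}s_i^2}. \tag{B.9}$$

*Proof:* Take $A=S$. By (B.7) and (B.8), $\|\boldsymbol x-\boldsymbol s_S\|^2\lesssim\beta^2/\mu$ and $R/(ng)\lesssim b_0$. In particular, $|x_i|\ge|s_i|/2$. The trial point $\Delta=\operatorname{diag}\{x_i^2\}$, $\tau=R/n$ has $\boldsymbol y^TP\boldsymbol y\le N$. The ML estimate therefore satisfies

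$$\tau^n\det V\le(R/n)^n\prod_i\Big(x_i^2+\frac R{ng}\Big)\lesssim(R/n)^n\prod_ix_i^2. \tag{B.10}$$

For large $\eta$, we have $M\asymp\eta I_k$, so $V\asymp\operatorname{diag}\{\Delta_i+\eta\tau\}$. Since $q\le N$, it follows that $\sum_ix_i^2/(\Delta_i+\eta\tau)\lesssim N$. A product of nonnegative numbers is at most the exponential of their sum, so $\det V\ge c^{-N}\prod_ix_i^2$. Now (B.10) gives $\tau\lesssim R/n$.

Thus $\tau/g\lesssim b_0$ and $\tau q/g\lesssim\beta^2/\mu$, and Lemma 5(c) applies to every $i$. It yields $\|\boldsymbol z\|^2=\operatorname{tr}W\lesssim k/\beta^2$ and

$$\sum_i\frac{\tau|[M\boldsymbol z]_i|}{|x_i|}\lesssim\frac{\tau\sqrt k\,\|\boldsymbol z\|}{g\beta}\lesssim\frac1\mu.$$

Using Lemma 5(c) again, $\prod_iW_{ii}\lesssim\prod_ix_i^{-2}$. Also,

$$\operatorname{tr}(P^2)\le n/\tau^2+(\operatorname{tr}W/g)^2\lesssim n/\tau^2\lesssim n(R/n)^{-2},$$

since $\tau\ge R/N$. Lemma 5(a) and (B.10) give the first inequality in (B.9), and (B.8) gives the second. □

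**Lemma 8:** Under the conditions of Lemma 7, every candidate satisfies, on $\mathcal E$,

$$\frac{F(A)}{F(S)}\ge\frac{\eta^{2t-2\ell}}{c^NY_A^2}\Big(\frac{b_J}{b_0}\Big)^{n-2}\Big(\frac b{b_J}\Big)^{2t}\frac{\kappa^{N-a-1-t}}{\max\{1,\kappa b_J/\beta^2\}^{k-\ell}}. \tag{B.11}$$

*Proof:* Apply (B.4) with $q_0=0$, so that $\tau_0=rb_J/\eta$. By (B.7), the numbers $\zeta_i=[(x_i-s_i)^2+\tau_0/g]/(\kappa b_J)$ have sum $\lesssim N$. Hence $\prod_{i\in A}(1+\zeta_i)\le c^N$. Using $x_i^2\le2s_i^2+2(x_i-s_i)^2$, we obtain

$$\prod_{i\in A}(x_i^2+\tau_0/g)\le c^N(\kappa b_J)^t\max\{1,\kappa b_J/\beta^2\}^{k-\ell}\prod_{i\in A\cap S}s_i^2.$$

Insert this into (B.4), divide by the last expression in (B.9), and use $a=k-\ell+t$. The result is (B.11) with an additional factor of at least $(b_J\beta^2/b^2)^\ell$. Since $b_J\ge\ell\beta^2/N$ and $b\le\nu\beta^2$, this factor is at least $[\ell/(\nu^2N)]^\ell\ge c^{-N}$, and it equals one for $\ell=0$. □

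*Proof of Theorem 2:* (a) Put $L=\ln(m+\mathrm{SNR})\ge1$. We may assume $\mathrm{SNR}\ge c_0NL$, since otherwise (4.2) exceeds one. As $k\mu\le\mathrm{SNR}\le\nu k\mu$, this gives

$$\mu\ge2c_0L/\nu. \tag{B.12}$$

Lemmas 7 and 8 therefore apply. We will also use

$$\sum_A\eta^{-t}\le2^k(1+1/\eta)^m\le(2e)^N. \tag{B.13}$$

We bound the probability that $\mathcal E$ holds and $F(A)\le F(S)$ for some $A\ne S$, in three cases.

*(i) Models that miss part of $S$.* Put $u=\eta^{2/(n-2)}$. We claim that $\ell\mu\ge(c_0/\nu)u^\ell$ for $1\le\ell\le k$. For $\ell=k$, this follows from the SNR assumption. For $\ell=1$, it follows from (B.12) if $u\le2$, and from the case $\ell=k$ and $u^{k-1}\ge k$ if $u>2$. Concavity of $\ln\ell-\ell\ln u$ gives the remaining values.

In (B.11), use $b_J/b_0\ge\ell\mu$ and $b_J\le b\le\nu\beta^2$. The last factor is at least $\nu^{-k}\kappa^{N-2a-1}\ge\nu^{-k}$. Thus $F(A)\le F(S)$ forces

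$$Y_A\ge c^{-N}(c_0/\nu)^{(n-2)/2}\eta^t.$$

By Markov's inequality, Lemma 6, (B.1), and (B.13), these models contribute probability at most $e^{-N}$ once $c_0$ is large.

*(ii) Strict supersets of $S$ with $\kappa\ge\kappa_0$.* Here $\kappa_0\ge1$ is a constant, and we take $c_0$ large enough that $\mu\ge\kappa_0$. Then $b/b_0\ge\kappa_0$ and $\max\{1,\kappa b_0/\beta^2\}\le\kappa/\kappa_0$. By (B.11),

$$\frac{F(A)}{F(S)}\ge\frac{\eta^{2t}\kappa_0^{2t+k}\kappa^{N-2a-1}}{c^NY_A^2}\ge\frac{\eta^{2t}\kappa_0^{n-1}}{c^NY_A^2}.$$

As in (i), the total contribution is at most $e^{-N}$ for a sufficiently large $\kappa_0$ depending only on $\nu$. Fix this $\kappa_0$.

*(iii) Strict supersets of $S$ with $\kappa<\kappa_0$.* By (B.7), $|x_i|\ge\beta/2$ on $S$ and $R/(ng)\lesssim b_0$. For large $c_0$, Lemma 5(d) applies. We may therefore use (B.4) with $q_0=k-1$ and $\tau_0=R/(n+1)$.

Let $\omega=1-R/R_S$ and $\boldsymbol\phi=\boldsymbol x-\boldsymbol x^S$, with $\boldsymbol x^S$ extended by zeros. Since $\|H_A\boldsymbol\phi\|^2=R_S-R$, we have $\|\boldsymbol\phi\|^2\lesssim N\omega b_0$. The arithmetic–geometric mean inequality gives

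$$\prod_{i\in A\setminus S}(x_i^2+\tau_0/g)\le[cb_0(1+N\omega/t)]^t.$$

On the true support,

$$\prod_{i\in S}\frac{x_i^2+\tau_0/g}{(x_i^S)^2}\lesssim e^{4\sqrt k\,\|\boldsymbol\phi\|/\beta}\le e^{c\sqrt{k\omega/\mu}}\lesssim e^{N\omega/\mu}.$$

Finally, $\det G/\det G_S\ge g^t\ge(\kappa_0\eta)^{-t}$. Dividing (B.4) by the first bound in (B.9) yields

$$\frac{F(A)}{F(S)}\ge c^{-t}(\eta\,\mathrm{SNR})^{2t}(1-\omega)^{N-a-2}(1+N\omega/t)^{-t}e^{-N\omega/\mu}.$$

Put $\Xi=-(N-a-2)\ln(1-\omega)$. By (B.1), $N\omega\le3\Xi$. Hence $(1+N\omega/t)^t\le(3L)^te^{\Xi/L}$, and (B.12) gives $N\omega/\mu\le\Xi/L$. Thus $F(A)\le F(S)$ forces

$$\Xi\ge\frac{2t\ln\Theta}{1+2/L},\qquad\Theta=\frac{\eta\,\mathrm{SNR}}{c\sqrt L}\in[1,e^{2L}]. \tag{B.14}$$

We bound the probability of (B.14) without conditioning on $\mathcal E$. Given $H$, the ratio $R/R_S$ has the beta distribution with parameters $(N-a)/2$ and $t/2$. The density of $-\ln(R/R_S)$ at $v>0$, divided by that of $\chi_t^2/(N-a-2)$, is proportional to

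$$\frac v{e^v-1}\Big(\frac{1-e^{-v}}v\Big)^{t/2}.$$

This function decreases, so $\Xi$ is stochastically smaller than $\chi_t^2$. Chernoff's bound $\Pr\{\chi_t^2\ge v\}\le L^{t/2}e^{-(1-1/L)v/2}$ shows that (B.14) has probability at most

$$L^{t/2}\,\Theta^{-t(1-3/L)}\le\Big(\frac{cL}{\eta\,\mathrm{SNR}}\Big)^t.$$

Summing over the nonempty sets $A\setminus S$ gives at most $e^{cNL/\mathrm{SNR}}-1\lesssim NL/\mathrm{SNR}$. The three cases and the probability bound for $\mathcal E$ prove (4.2).

(b) For $A=S$ and $q_0=0$, on $\mathcal E$ we have $\sum_i(x_i^2+\tau_0/g)\le\|\boldsymbol y\|^2/g\lesssim Nb$. Hence $\prod_i(x_i^2+\tau_0/g)\le c^Nb^k$. Since $F(\emptyset)=N(\|\boldsymbol y\|^2/N)^{N-2}$, (B.4) and (B.8) give

$$\frac{F(S)}{F(\emptyset)}\ge\frac{\eta^{2k}}{c^N(1+\mathrm{SNR})^{n-2}}\ge\frac{c_0^{\,n-2}}{c^N}>1$$

for large $c_0$. □

## Appendix C: Proof of Corollary 1

The assumptions imply $\varrho\to\infty$, $n_\star\ge k$, and, eventually, $k\le m^{2/3}$ and $n_\star\le k\ln m$.

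(a) Every signal in the class satisfies condition 3 of Theorem 2 with $\nu=4$, since $N\ge2k+\alpha n_\star>2k+2$ eventually. We also have $\varrho\le\mathrm{SNR}\le4\varrho$ and $m/N\to\infty$. Eventually,

$$(m/N)^{2k/(N-k-2)}\le\varrho^{1/(1+\alpha/2)}=o(\varrho),$$

so Theorem 2(a) applies. The bound (4.2) is $O(e^{-N}+k\ln^2m/\varrho)=o(1)$.

(b) Deleting rows of $H$ preserves the uniform distribution, so it suffices to consider $N=k+\lfloor(1-\alpha)n_\star\rfloor$. Draw $S$ uniformly, and draw the nonzero values independently and uniformly from $[-2\beta,-\beta]\cup[\beta,2\beta]$. Let $h$ denote differential entropy. Given $H$, the covariance of $\boldsymbol y$ is at most $\sigma_0^2(1+4\varrho)I_N$, so

$$h(\boldsymbol y\,|\,H)\le\tfrac N2\ln[2\pi e\sigma_0^2(1+4\varrho)].$$

Given $(H,S)$, split $\boldsymbol y$ into its independent components in the range of $H_S$ and in the orthogonal complement. Removing the noise from the first cannot increase its entropy. Therefore

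$$h(\boldsymbol y\,|\,H,S)\ge\tfrac{N-k}2\ln(2\pi e\sigma_0^2)+k\ln(2\beta)+\tfrac12\mathrm E\ln\det G_S.$$

The matrix $H_S$ is distributed as the first $N$ rows of $Z(Z^TZ)^{-1/2}$, with $Z$ an $m\times k$ standard Gaussian matrix. Hence

$$\mathrm E\ln\det G_S=\sum_{j=0}^{k-1}\big(\mathrm E\ln\chi^2_{N-j}-\mathrm E\ln\chi^2_{m-j}\big)\ge k\ln(k/m)-O(k).$$

The conditional mutual information thus satisfies

$$I(S;\boldsymbol y\,|\,H)\le\tfrac{N-k}2\ln(1+4\varrho)+O(k)\le(1-\alpha+o(1))\,k\ln(m/k).$$

Fano's inequality bounds the average error probability below by $1-[I(S;\boldsymbol y\,|\,H)+\ln2]/\ln\binom mk$. Since $\ln\binom mk\ge k\ln(m/k)$, this is at least $\alpha-o(1)$. □
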